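# The exact tuning range for sparse composite likelihood selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse composite likelihood selection keeps a parameter when its sub-likelihood receives a nonzero weight in an $L_1$-penalized efficiency criterion. The optimal weight of a relevant sub-likelihood can be zero, so accurate estimation of the weights does not imply correct selection. This article proves model-selection consistency without a lower bound on the weights. Suppose that $s$ of the $p$ parameters are nonzero, with absolute values at least $\beta\le1$, and that the score covariance is well conditioned. For regular, non-degenerate sub-likelihoods, selection is consistent when the tuning constant satisfies $\lambda\ge(2+\epsilon)\log p$ and $\sqrt s\ll\lambda\ll\beta^2\sqrt{n/s}$. The data may be discrete, the signals may vanish, and $p$ may grow exponentially in a power of $n$. For normal location models, necessary and sufficient conditions for uniform consistency show that this range is sharp. When these conditions cannot be met, no data-driven choice of $\lambda$ is uniformly consistent either.

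## 1 Introduction

Many multivariate models have a joint likelihood that is hard to write down or evaluate, although their low-dimensional margins are simple. Composite likelihood methods base inference on these margins (Besag, 1975; Lindsay, 1988; Varin et al., 2011).

Consider independent copies $Y^{(1)},\dots,Y^{(n)}$ of a random vector $Y$, and densities $f_j(y;\theta_j)$ $(j=1,\dots,p)$, each describing a small subset of its components. The composite log-likelihood is
$$
\ell(\theta)=\sum_{j=1}^p\sum_{i=1}^n\log f_j(Y^{(i)};\theta_j).
$$
When $\theta$ is sparse, one wants to retain exactly the sub-likelihoods indexed by $\mathcal A=\{j:\theta_j\ne0\}$.

Lindsay et al. (2011) weight sub-likelihoods according to their efficiency, and Huang and Ferrari (2024) make such weights sparse through an $L_1$-penalty. Di Caterina and Ferrari (2021) use an adaptive penalty, in the manner of Zou (2006), to estimate $\mathcal A$. A related pathwise procedure appears in Di Caterina and Ferrari (2024). Theorem 3.3 of the 2021 paper asserts selection consistency whenever $n^{-1/2}\ll\lambda\ll n^{1/2}$. It assumes that the whole empirical score covariance is well conditioned, which forces $p\le n$. Its range for $\lambda$ also needs correction. With independent standard normal errors, fixed $p$ and $\lambda=1$, each zero mean is selected with limiting probability $P(\chi_1^2>1)$.

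The closest high-dimensional result is Theorem 4 of Casa et al. (2024), for a version of the criterion with vector-valued pairwise scores. It allows exponentially many candidates, but requires signals bounded away from zero and $o(n^{a})$ nonzero parameters for an exponent $a<1/4$. Moreover, its Conditions C2 and C3 keep the optimal weights bounded away from zero. This is a real restriction, since a score can have optimal weight zero however large its parameter is.

This paper determines the tuning range of the original criterion. The main idea is that sampling noise protects a relevant sub-likelihood whose optimal weight vanishes. Such a term is dropped only if a certain residual falls in a short interval, and the probability of that event can be bounded. The resulting theorem allows $p\gg n$, vanishing signals, vanishing weights and $o(\sqrt n)$ nonzero parameters. A converse for normal location models shows that none of the limits on $\lambda$ can be relaxed, and that the order $\sqrt n$ cannot be reached.

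## 2 Methods

### 2.1 The selection criterion

Let $s=|\mathcal A|$, with $1\le s<p$, and let $\beta\in(0,1]$ satisfy $|\theta_j|\ge\beta$ for $j\in\mathcal A$. Write $u_j(t;y)=\partial\log f_j(y;t)/\partial t$. The preliminary estimator $\tilde\theta_j$ is a root of $\sum_iu_j(t;Y^{(i)})$, computed from the data entering $f_j$. Put $u_j=u_j(\theta_j;Y)$ and $\tilde u_j=u_j(\tilde\theta_j;Y)$.

A function of $Y$ is identified with the vector of its sample values, and $\langle a,b\rangle=a^\top b/n$, $\|a\|_n^2=\langle a,a\rangle$. The population and empirical score covariances have entries $C_{jk}=E(u_ju_k)$ and $\hat C_{jk}=\langle\tilde u_j,\tilde u_k\rangle$. Their diagonals are $h$ and $\hat h$. The criterion of Di Caterina and Ferrari (2021) is
$$
\hat d_\lambda(w)=\frac12w^\top\hat Cw-w^\top\hat h+\sum_{j=1}^p\tau_j|w_j|,\qquad \tau_j=\frac{\lambda}{n\tilde\theta_j^2},\tag{1}
$$
where $\lambda>0$, and $w_j$ is set to zero if $\tilde\theta_j=0$. A minimizer $\hat w$ gives the estimator $\hat\theta_j=\tilde\theta_jI(\hat w_j\ne0)$.

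When $p>n$, criterion (1) can be unbounded below. We therefore define correct selection as the event
$$
\mathcal R_\lambda=\{\hat d_\lambda\text{ has a minimizer with support }\mathcal A\}.
$$

### 2.2 First-order conditions

We use the primal–dual witness construction of Wainwright (2009). Suppose that the block $\hat C_{\mathcal A}$ is positive definite. The minimizer $\check w$ of (1) over vectors supported in $\mathcal A$ is characterized by
$$
\hat C_{\mathcal A}\check w=\hat h_{\mathcal A}-g,\qquad |g_j|\le\tau_j,\qquad g_j=\tau_j\operatorname{sign}(\check w_j)\ \text{ if }\check w_j\ne0.\tag{2}
$$
Put $R_k=\hat h_k-\hat C_{k\mathcal A}\check w$. Then $\mathcal R_\lambda$ occurs if and only if
$$
\check w_j\ne0\quad(j\in\mathcal A),\qquad n\tilde\theta_k^2|R_k|\le\lambda\quad(k\notin\mathcal A).\tag{3}
$$
If the last inequalities are strict, the minimizer is unique. Indeed, extending $\check w$ by zeros,
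$$
\hat d_\lambda(w)-\hat d_\lambda(\check w)\ge\tfrac12(w-\check w)^\top\hat C(w-\check w)+\sum_{k\notin\mathcal A}(\tau_k-|R_k|)|w_k|.
$$
The corresponding population quantities are
$$
w^*=C_{\mathcal A}^{-1}h_{\mathcal A},\qquad V=\sum_{j\in\mathcal A}w_j^*u_j,\qquad q=\operatorname{var}(V),\qquad r_k=1-\frac{E(u_kV)}{C_{kk}}.
$$

### 2.3 Heuristic derivation of the tuning range

The following reasoning motivates the results and is not used in the proofs. When $C$ is well conditioned, $q$ has order $s$.

For $k\notin\mathcal A$, the statistic in (3) behaves like $|r_k|\chi_1^2$. Many indices can have $r_k$ close to one, which calls for $\lambda$ of about $2\log p$ or more. A single $r_k$ can have order $\sqrt s$, which calls for $\lambda\gg\sqrt s$.

For $j\in\mathcal A$ with $w_j^*=0$, the unpenalized empirical weight fluctuates on the scale $\sqrt{s/n}$. The penalty removes it when it lies within about $\lambda/(n\beta^2)$ of zero. Summing the ratio of these two lengths over $s$ indices suggests the condition $\lambda\ll\beta^2\sqrt{n/s}$.

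## 3 Properties for large $n$ and $p$

The model, together with $p$, $s$, $\beta$ and the deterministic constant $\lambda$, may depend on $n$. The positive constants $k_0,\dots,k_3$ and $\delta$ do not. The set of relevant sub-likelihoods with small optimal weight is
$$
\mathcal W=\{j\in\mathcal A:|w_j^*|\le\delta\},
$$
and we put $V_j=V-w_j^*u_j$. The conditions are as follows.

- **B1** (Regularity.) For $|t-\theta_j|\le1/k_0$, the score $u_j(t;y)$ and its first two derivatives in $t$ are bounded in absolute value by $m_j(y)$, where $E\exp\{m_j(Y)/k_0\}\le2$. Also $Eu_j=0$, $-E\,\partial_tu_j(\theta_j;Y)=C_{jj}\ge k_1$, and $\max_j|\tilde\theta_j-\theta_j|=o_p(1)$.

- **B2** (Relevant scores.) The smallest eigenvalue of $C_{\mathcal A}$ is at least $k_1$, and $E\exp\{|V|/(k_0\sqrt q)\}\le2$.

- **B3** (Growth.) $s^2+q\log^2p=o(n)$ and $\log p=o(n\beta^2)$.

- **B4** (Non-degeneracy.) For each $j\in\mathcal W$ there is a random vector $Z_j$, possibly containing latent variables, that determines the data entering $f_k$ for all $k\in\mathcal A\setminus\{j\}$ and satisfies
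$$
E\operatorname{var}(u_j\mid Z_j)\ge k_3,\qquad \inf_{a\in\mathbb R}E\operatorname{var}\{u_j(u_j-V_j-a)\mid Z_j\}\ge k_3q.
$$

Condition B4 asks that a score with small weight carry some randomness of its own. It is vacuous when all $|w_j^*|$ exceed $\delta$. Section 4 verifies it for normal and probit models, whatever their weights, and shows that it cannot be omitted.

Let $\|M\|_\infty$ denote the largest absolute row sum of a matrix, and define
$$
\kappa=1+\|C_{\mathcal A}^{-1}\|_\infty+\|C_{\mathcal A^c\mathcal A}C_{\mathcal A}^{-1}\|_\infty+\sqrt{s/q},\qquad e_n=\sqrt{\frac{\log p}{n}}+\frac{\log^2p}{n}.
$$
Under B1 and B2 one always has $k_1\le q=O(s)$ and $\kappa=O(\sqrt s)$.

**Theorem 3.1 (Consistency of the weights).** *Assume B1–B3 and*
$$
\kappa(1+se_n)\lambda=o(n\beta^2).\tag{4}
$$
*Then $\hat C_{\mathcal A}$ is positive definite with probability tending to one, and*
$$
\|\check w-w^*\|_\infty+\max_{k\notin\mathcal A}|R_k-C_{kk}r_k|+q^{-1/2}\Big\|\sum_{j\in\mathcal A}\check w_j\tilde u_j-V\Big\|_n=o_p(1).
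$$

This result ensures that the relevant sub-likelihoods outside $\mathcal W$ are retained. It cannot decide whether $\check w_j\ne0$ when $w_j^*=0$. That question is settled by the next theorem.

**Theorem 3.2 (Retention of small weights).** *Assume B1–B4 and (4). There are a constant $K$ and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that, for large $n$ and all $j\in\mathcal W$,*
$$
P(\check w_j=0,\ \mathcal E_n)\le\frac{K}{\sqrt n}\left(1+\frac{\lambda}{\theta_j^2\sqrt q}\right).
$$

The scores need not have a Lebesgue density. The bound contains no logarithmic factor, so it can be summed over $o(\sqrt n)$ indices. This leads to the main result.

**Theorem 3.3 (Model-selection consistency).** *In either of the following cases, with probability tending to one, criterion (1) has a unique minimizer and its support is $\mathcal A$.*

*(a) Conditions B1–B4 and (4) hold and, for some fixed $\epsilon\in(0,1)$,*
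$$
\sum_{k\notin\mathcal A}\exp\left\{-\frac{(1-\epsilon)\lambda}{2(|r_k|+\epsilon)}\right\}\to0,\qquad \frac{\lambda}{\sqrt{nq}}\sum_{j\in\mathcal W}\frac1{\theta_j^2}\to0.\tag{5}
$$

*(b) Conditions B1, B2 and B4 hold, $\|C\|_2\le k_2$ and, for some fixed $\epsilon>0$,*
$$
\lambda\ge(2+\epsilon)\log p,\qquad \frac{\lambda}{\sqrt s}\to\infty,\qquad \frac{\lambda\sqrt s}{\beta^2\sqrt n}\to0.\tag{6}
$$

In both cases $\hat\theta$ equals, with probability tending to one, the marginal estimator computed with knowledge of $\mathcal A$. Part (a) adapts to the model and places no bound on the largest eigenvalue of $C$. Part (b) gives one range for all well-conditioned models. For fixed $\beta$, it allows $s=o(\sqrt n)$ and $\log p=o(\sqrt{n/s})$.

To see that (6) is sharp, fix $k_2\ge8$. Let $\mathcal P_n$ consist of the distributions $N_p(\theta,\Sigma)$ such that $\theta$ has exactly $s$ nonzero entries, all at least $\beta$ in absolute value, and $\Sigma$ has unit diagonal and eigenvalues in $[1/k_2,k_2]$. The scores are $u_j(t;y)=y_j-t$.

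**Theorem 3.4 (Exact tuning range).** *Let $3\le s\le n/2$, $s<p$ and $0<\beta\le1$.*

*(a) We have $\inf_{\mathcal P_n}P(\mathcal R_\lambda)\to1$ if and only if*
$$
(p-s)P(\chi_1^2>\lambda)\to0,\qquad \frac{\lambda}{\sqrt s}\to\infty,\qquad \frac{\lambda\sqrt s}{\beta^2\sqrt n}\to0.\tag{7}
$$

*(b) A sequence $\lambda$ satisfying (7) exists if*
$$
s+\sqrt s\,\log p=o(\beta^2\sqrt n).\tag{8}
$$
*If (8) fails, then*
$$
\liminf_{n\to\infty}\ \inf_{\mathcal P_n}P(\mathcal R_\lambda\text{ occurs for some }\lambda>0)<1.
$$

Thus (8) is necessary and sufficient for uniform consistency even when $\lambda$ may depend on the data and on $\mathcal A$ itself. When $p\le n/2$, the models in $\mathcal P_n$ meet Conditions A1–A4 of Di Caterina and Ferrari (2021), with the eigenvalue bounds holding with probability tending to one. Under those conditions, therefore, no tuning rule can guarantee consistency once $s$ has order $\sqrt n$.

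## 4 Examples

From here on, $c$ and $K$ denote positive constants that do not depend on $n$ or on the coordinate considered. Their values may change between occurrences.

### 4.1 Sparse multivariate location

Let $Y\sim N_p(\theta,\Sigma)$, with unit variances and $\Sigma_{\mathcal A}\succeq k_1I$. Then $C=\Sigma$, and B1 and B2 hold if $\log p=o(n)$.

For B4, take $Z_j=Y_{\mathcal A\setminus\{j\}}$. Given $Z_j$, the score $u_j$ is normal with some mean $\mu$ and a constant variance $\varsigma^2\ge k_1$. Since $\operatorname{var}(\mu)\le1$ and $\operatorname{sd}(V_j)\ge\sqrt q-\delta$,
$$
E\operatorname{var}\{u_j(u_j-V_j-a)\mid Z_j\}=2\varsigma^4+\varsigma^2E(2\mu-V_j-a)^2\ge2k_1^2+k_1(\sqrt q-\delta-2)_+^2\ge cq.
$$

Two cases illustrate Theorem 3.3(a). If $\Sigma=I$, then $w_j^*=r_k=1$ and $\kappa$ is bounded. Under B3 and $se_n=O(1)$, every diverging $\lambda$ with $(2+\epsilon)\log p\le\lambda=o(n\beta^2)$ is consistent. Signals with $\beta\gg\sqrt{(\log p)/n}$ then suffice.

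If all correlations equal a fixed $\rho\in(0,1)$ and $s\to\infty$, then $\|C\|_2$ diverges, $q$ is bounded, and
$$
w_j^*=\frac1{1+(s-1)\rho}\to0,\qquad r_k=(1-\rho)w_j^*\to0.
$$
Although every optimal weight tends to zero, $\lambda=a\log p$ is consistent for each fixed $a>0$, provided that $s\log p=o(\beta^2\sqrt n)$.

### 4.2 Multivariate probit regression

Let $Y_j=I(\alpha+\theta_jx+\zeta_j\ge0)$, with $\alpha$ fixed and known and the $\theta_j$ uniformly bounded. The observed covariate $x$ is bounded and has $Ex^2\ge c$. The vector $\zeta\sim N_p(0,\Sigma)$ is independent of $x$, and $\Sigma$ has unit diagonal and eigenvalues in $[1/k_2,k_2]$.

The scores are monotone in $t$ and locally bounded together with their derivatives. If $\log p=o(n)$, Hoeffding's inequality at $\theta_j\pm\epsilon$ gives uniform consistency of their roots, so B1 holds.

Theorem 1 of Chen et al. (2015) gives $E\prod_jF_j(\zeta_j)\le\prod_j\{EF_j(\zeta_j)^{k_2}\}^{1/k_2}$ for nonnegative $F_j$. Applying it conditionally on $x$, with Hoeffding's lemma, yields $E\exp(b^\top u)\le\exp(K\|b\|_2^2)$ for all $b$. In particular $\|C\|_2\le K$.

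Now write $\zeta=\xi+k_2^{-1/2}G$, where $\xi$ is normal and $G\sim N_p(0,I)$ is independent of it. Given $(x,\xi)$, the scores are independent. Their conditional variances satisfy $\omega_j\ge cx^2$ when $|\xi_j|\le2$, so $E\omega_j\ge c$ and $E(\omega_j\omega_k)\ge c$. Hence $C\succeq cI$, and B2 follows.

For B4, take $Z_j=(x,\xi,G_{-j})$, and let $u_j'$ be a conditionally independent copy of $u_j$. For small $\delta$,
$$
\begin{aligned}
E\operatorname{var}\{u_j(u_j-V_j-a)\mid Z_j\}&=\tfrac12E\{(u_j-u_j')^2(u_j+u_j'-V_j-a)^2\}\\
&\ge\sum_{k\in\mathcal A\setminus\{j\}}w_k^{*2}E(\omega_j\omega_k)\ge c(\|w^*\|_2^2-\delta^2)\ge cq.
\end{aligned}
$$
Thus (6) alone gives consistent selection in this model.

### 4.3 A degenerate pair of scores

Let $\mathcal A=\{1,2\}$ and $\theta_1=\theta_2=1$. With $e\sim N(0,1)$, suppose that $\theta_2+e$ is always observed, while $\theta_1+e$ is observed only when an independent Bernoulli$(1/2)$ variable $\Delta$ equals one. Add an independent standard normal coordinate with $\theta_3=0$. Then $u_1=\Delta e$ and $u_2=e$, and B1–B3 hold.

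Here $\hat C_{12}=\hat C_{11}$ in every sample. The vector $(0,(1-\tau_2/\hat C_{22})_+)$ therefore solves (2) whenever $\hat C_{11}/\hat C_{22}\le\tilde\theta_2^2/\tilde\theta_1^2$. The two sides converge to $1/2$ and $1$. With probability tending to one, selection thus fails for every $\lambda$, so B4 cannot be removed from Theorem 3.3.

## 5 Discussion

Sparse composite likelihood selection is consistent in high dimensions without a lower bound on the optimal weights, and the cost of vanishing weights can be stated exactly. For fixed $p$ and $s$, condition (8) becomes $\beta\gg n^{-1/4}$. This limit belongs to criterion (1), since direct thresholding of normal means needs only $\beta\gg\sqrt{(\log p)/n}$; see Butucea et al. (2018) and Gao and Stoev (2020). Section 4.1 shows that (1) attains the latter order for independent scores.

The necessity in Theorem 3.4 concerns uniform consistency over $\mathcal P_n$, and a particular model may admit a wider range. For pairwise likelihoods, B4 fails for an edge whose two endpoints both belong to other relevant edges. Theorem 3.3 covers such edges only when their optimal weights stay away from zero. Removing that restriction remains open.

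## Appendix: technical proofs

We abbreviate "with probability tending to one" to w.h.p. The following standard bound is used (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1; see also Götze et al., 2021). If $X_1,\dots,X_n$ are independent copies of $X$, with $E\exp(|X/M|^\alpha)\le2$ and $\alpha\in\{1/2,1\}$, then
$$
P\{|\bar X-EX|>KM(\sqrt{x/n}+x^{1/\alpha}/n)\}\le2e^{-x}\qquad(x>0).\tag{9}
$$
The case $\alpha=1/2$ covers products of two sub-exponential variables.

### Proof of Theorem 3.1

*Preliminary bounds.* Since $q=\max_x(2h_{\mathcal A}^\top x-x^\top C_{\mathcal A}x)$, we have $k_1\le q\le\|h_{\mathcal A}\|_2^2/k_1\le Ks$. Also $\|w^*\|_2^2\le q/k_1$ and $\|C_{\mathcal A}^{-1}C_{\mathcal Ak}\|_2^2\le C_{kk}/k_1$. Hence $\kappa\le K\sqrt s$. Condition B3 gives $sq/n\to0$ and $\sqrt q\,e_n\to0$.

Let $\bar u_j$ be the sample mean of $u_j$. By (9), w.h.p. $\max_j\|m_j\|_n\le K$ and $\|V\|_n\le2\sqrt q$. By (9) again, the sample means of $\partial_tu_j(\theta_j;Y)$ equal $-C_{jj}+o_p(1)$ uniformly in $j$. A Taylor expansion of the score equations then gives, uniformly in $j$,
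$$
\tilde\theta_j-\theta_j=\{1+o_p(1)\}\bar u_j/C_{jj},\qquad \|\tilde u_j-u_j\|_n\le K|\bar u_j|\quad\text{w.h.p.}\tag{10}
$$
We have $E\bar u_j^2\le K/n$ and $\max_j|\bar u_j|=O_p(\sqrt{(\log p)/n})$. By B3 it follows that, w.h.p.,
$$
\tau_j\le2\lambda/(n\theta_j^2)\quad\text{for all }j\in\mathcal A.\tag{11}
$$
Moreover $|\hat C_{jk}-\langle u_j,u_k\rangle|\le K(|\bar u_j|+|\bar u_k|)$ for all $j,k$, w.h.p. Bound (9) and a second-moment calculation yield, respectively,
$$
\max_{j,k}|\hat C_{jk}-C_{jk}|=O_p(e_n),\qquad \|\hat C_{\mathcal A}-C_{\mathcal A}\|_F=O_p(s/\sqrt n),\tag{12}
$$
where $\|\cdot\|_F$ is the Frobenius norm. So $\hat C_{\mathcal A}\succeq(k_1/2)I$ w.h.p.

*The unpenalized weights.* Let $U$ be the $n\times s$ matrix with columns $\tilde u_j$, $j\in\mathcal A$. Put
$$
w^0=\hat C_{\mathcal A}^{-1}\hat h_{\mathcal A},\qquad a_j=\hat h_j-\langle\tilde u_j,V\rangle\quad(j\in\mathcal A),\qquad b=Uw^*-V.
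$$
By (10), w.h.p.,
$$
|a_j|\le|\langle u_j,u_j-V\rangle|+K\sqrt q\,|\bar u_j|,\qquad \|b\|_n\le K\|w^*\|_2\|\bar u_{\mathcal A}\|_2.
$$
For $j\in\mathcal A$, the variable $u_j(u_j-V)$ has mean zero and variance at most $Kq$. Thus $\|a\|_2+\|b\|_n=O_p(\sqrt{sq/n})$. If $\Pi$ is the projection onto the columns of $U$, then $U(w^0-w^*)=U\hat C_{\mathcal A}^{-1}a-\Pi b$. Consequently
$$
\|w^0-w^*\|_2+\|Uw^0-V\|_n=O_p(\sqrt{sq/n})=o_p(1).\tag{13}
$$
Combining (9), (10) and (13) gives
$$
\max_k|\langle\tilde u_k,Uw^0\rangle-E(u_kV)|=O_p(\sqrt{sq/n}+\sqrt q\,e_n)=o_p(1).\tag{14}
$$

*The effect of the penalty.* Put $\bar\tau=\lambda/(n\beta^2)$ and $z=w^0-\check w=\hat C_{\mathcal A}^{-1}g$. By (2) and (11), w.h.p.,
$$
\|z\|_2+\|Uz\|_n\le K\sqrt s\,\bar\tau,\qquad \|z\|_1\le Ks\bar\tau.\tag{15}
$$
Hence $\|C_{\mathcal A}z\|_\infty=O_p\{(1+se_n)\bar\tau\}$ by (12). The definition of $\kappa$, with (12) and (15) once more, shows that
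$$
\|z\|_\infty+\max_{k\notin\mathcal A}|\hat C_{k\mathcal A}z|+q^{-1/2}\|Uz\|_n=O_p\{\kappa(1+se_n)\bar\tau\}=o_p(1).
$$
Together with (12)–(14), this proves the theorem. ∎

### Proof of Theorem 3.2

We condition on all the other scores, an idea familiar from invertibility bounds for random matrices (Rudelson and Vershynin, 2008). The dependence on $\tilde\theta_j$ is handled by summing over possible roots of the score equation, a discrete analogue of the approach of Skovgaard (1990). The Fourier step is the concentration-function argument of Esseen (1966).

By the preceding proof, there are $\eta_n\to0$ and events $\mathcal E_n$, with $P(\mathcal E_n)\to1$, on which the following hold:

- $\hat C_{\mathcal A}$ is positive definite and (11) is satisfied;
- $\max_k\|m_k\|_n\le K$ and $\|V\|_n\le2\sqrt q$;
- each of $\max_k|\tilde\theta_k-\theta_k|$, $\|\check w-w^*\|_\infty$ and $q^{-1/2}\|U\check w-V\|_n$ is at most $\eta_n$.

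*Step 1: reduction to a grid.* Fix $j\in\mathcal W$. Let $(Y^{(i)},Z^{(i)})$ be independent copies of $(Y,Z_j)$, and let $\mathcal G$ be the $\sigma$-field generated by the $Z^{(i)}$. Minimize (1) over vectors supported in $\mathcal A\setminus\{j\}$, and let $v$ be the resulting weighted sum of the $\tilde u_k$. Put $v=0$ if this minimizer is not uniquely defined. Both $v$ and the sample values of $V_j$ are $\mathcal G$-measurable.

On $\mathcal E_n\cap\{\check w_j=0\}$ we have $v=U\check w$ and $|w_j^*|\le\eta_n$. Therefore
$$
\|v-V_j\|_n\le K\eta_n\sqrt q,\tag{16}
$$
and $|\langle\tilde u_j,\tilde u_j-v\rangle|\le\tau_j$ by (2). Define
$$
\psi(x,\nu)=(x,\ q^{-1/2}x^2-x\nu)^\top,\qquad S(t)=\sum_{i=1}^n\psi\{u_j(t;Y^{(i)}),v_i/\sqrt q\}.
$$
On the same event, $S_1(\tilde\theta_j)=0$ and $|S_2(\tilde\theta_j)|\le2\lambda/(\theta_j^2\sqrt q)$. Also $S$ is $Kn$-Lipschitz on $|t-\theta_j|\le\eta_n$, by B1 and the Cauchy–Schwarz inequality.

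Round $\tilde\theta_j$ towards $\theta_j$ on the grid $t_l=\theta_j+l/n$, $l\in\mathbb Z$. We obtain some $|l|\le n\eta_n$ with
$$
S(t_l)\in Q=[-L_1,L_1]\times[-L_2,L_2],\qquad L_2=L_1\{1+\lambda/(\theta_j^2\sqrt q)\},\tag{17}
$$
where $L_1$ is any sufficiently large constant.

*Step 2: a conditional variance bound.* Let $M=E\operatorname{var}\{\psi(u_j,V_j/\sqrt q)\mid Z_j\}$. By B4, both $M_{11}$ and its Schur complement are at least $k_3$. The trace of $M$ is bounded, so $M\succeq cI$.

Put $D(x,x',\nu)=\psi(x,\nu)-\psi(x',\nu)$. Let $Y'$ be a conditionally independent copy of $Y$ given $Z_j$, with score $u_j'$. At the arguments $(u_j,u_j',V_j/\sqrt q)$ we have $E(DD^\top)=2M$. These arguments have uniformly sub-exponential tails. There is thus a fixed, compactly supported Lipschitz function $\chi:\mathbb R^3\to[0,1]$ such that $\Psi=\chi DD^\top$ satisfies $E\Psi\succeq cI$. The function $\Psi$ is bounded and Lipschitz, uniformly in $q\ge k_1$.

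Split the sample indices into sets $I_1,I_2$ whose sizes differ by at most one. Let $\mathcal H\in\mathcal G$ be the event that (16) holds and that
$$
\sum_{i=1}^nE\{m_j(Y^{(i)})\mid\mathcal G\}\le Kn,\qquad \sum_{i\in I_a}E\{\Psi(u_j^{(i)},u_j'^{(i)},V_j^{(i)}/\sqrt q)\mid\mathcal G\}\succeq cnI\quad(a=1,2).
$$
These sums have independent terms with bounded variances. For suitable $K$ and $c$, Chebyshev's inequality gives
$$
P(\check w_j=0,\ \mathcal E_n,\ \mathcal H^c)\le K/n.\tag{18}
$$
Now replace the arguments of $\Psi$ by $u_j(t;Y^{(i)})$, $u_j(t;Y'^{(i)})$ and $v_i/\sqrt q$, where $|t-\theta_j|\le\eta_n$. On $\mathcal H$, this changes each matrix sum by at most $Kn\eta_n$. For large $n$, the resulting sums $\Gamma_a(t)$ therefore satisfy $\Gamma_a(t)\succeq cnI$.

*Step 3: the probability of a rectangle.* Let $S^a(t)$ be the part of $S(t)$ indexed by $I_a$, and let $\phi$ be its characteristic function given $\mathcal G$. For $\|\xi\|_2$ below a fixed constant, $|\xi^\top D|\le1$ on the support of $\chi$. Hence $\cos(\xi^\top D)\le1-\xi^\top\Psi\xi/4$ everywhere. The summands are conditionally independent, so for such $\xi$, on $\mathcal H$,
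$$
|\phi(\xi)|^2\le\exp\{-\xi^\top\Gamma_a(t)\xi/4\}\le\exp(-cn\|\xi\|_2^2).
$$
The function $F(x)=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi x}\,d\xi$ is nonnegative and exceeds $0.9$ on $[-1,1]$. Bound the indicator of $Q$ by $2F(x_1/L_1)F(x_2/L_2)$. For $L_1$ large enough, this gives, on $\mathcal H$,
$$
\sup_{y\in\mathbb R^2}P\{S^a(t)\in y+Q\mid\mathcal G\}\le2L_1L_2\int_{|\xi_1|\le1/L_1,\ |\xi_2|\le1/L_2}|\phi(\xi)|\,d\xi\le\frac{KL_2}{n}.\tag{19}
$$

*Step 4: summation over the grid.* The two halves are independent given $\mathcal G$. So (19) gives $P\{S(t_l)\in Q,\ \mathcal H\}\le KL_2/n$ for every $|l|\le n\eta_n$.

We improve this for $|l|>\sqrt n$. The coordinate $S_1(t_l)$ does not involve $v$, and B1 gives $|ES_1(t_l)|\ge k_1|l|/2$ for large $n$. If $|S_1(t_l)|\le L_1$, then one of its two halves differs from its unconditional mean by at least $k_1|l|/8$. For each half, this has probability at most $Kn/l^2$. Condition on that half and on $\mathcal G$, and apply (19) to the other half. We obtain
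$$
P\{S(t_l)\in Q,\ \mathcal H\}\le\frac{KL_2}{n}\min(1,n/l^2).
$$
The sum over $l$ is at most $KL_2/\sqrt n$. With (17) and (18), this proves the theorem. ∎

### Proof of Theorem 3.3

(a) By Theorem 3.1, w.h.p. $\check w_j\ne0$ for all $j\in\mathcal A\setminus\mathcal W$. The same holds on $\mathcal W$ by Theorem 3.2, the second condition in (5), and $s=o(\sqrt n)$.

By Theorem 3.1 and (10), w.h.p. every $k\notin\mathcal A$ with $n\tilde\theta_k^2|R_k|\ge\lambda$ satisfies
$$
n\bar u_k^2/C_{kk}\ge(1-\epsilon/2)\lambda/(|r_k|+\epsilon).
$$
Bernstein's inequality gives
$$
P(n\bar u_k^2/C_{kk}\ge x)\le2\exp\left\{-\frac{x}{2(1+K\sqrt{x/n})}\right\}\le2e^{-(1-\epsilon/2)x/2}+2e^{-cn}.
$$
Sum over $k$, using the first condition in (5) and $\log p=o(n)$. It follows that (3) holds with strict inequalities w.h.p.

(b) We check the conditions of (a). The last two conditions in (6), together with $\log p=O(\lambda)$, give
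$$
s+\sqrt s\log p=O(\lambda\sqrt s)=o(\beta^2\sqrt n).
$$
This implies B3. Since $\kappa\le K\sqrt s$ and $1+se_n=o(\sqrt n)$, condition (4) follows. Also $q\ge\|h_{\mathcal A}\|_2^2/k_2\ge cs$, which gives the second condition in (5).

For the first condition, put $d_k=|r_k-1|$. Extending $w^*$ by zeros,
$$
\sum_{k\notin\mathcal A}d_k^2\le k_1^{-2}\|Cw^*\|_2^2\le k_1^{-2}k_2q\le Ks.\tag{20}
$$
Use a sufficiently small $\epsilon'$ in place of $\epsilon$ in (5). The terms with $d_k\le\epsilon'$ sum to at most $p\exp\{-\lambda/(2+\epsilon/2)\}\le e^{-c\lambda}\to0$. Every other term is at most $\exp(-c\lambda/d_k)\le Kd_k^2/\lambda^2$. By (20), these sum to $O(s/\lambda^2)\to0$. ∎

### Proof of Theorem 3.4

Here $\tilde\theta=\bar Y$. An orthogonal transformation of the sample gives $\hat C=X^\top X/n$, where $X$ has $n-1$ independent $N_p(0,\Sigma)$ rows and is independent of $\bar Y$. We keep the notation $\langle a,b\rangle=a^\top b/n$ on $\mathbb R^{n-1}$ and denote the columns of $X$ by $X_k$. Put
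$$
\pi(x)=P(\chi_1^2>x),\qquad T_k=n\bar Y_k^2,\qquad v_\lambda=X_{\mathcal A}\check w,\qquad R_k(\lambda)=\hat h_k-\langle X_k,v_\lambda\rangle.
$$
The value $\lambda=0$ refers to $w^0=\hat C_{\mathcal A}^{-1}\hat h_{\mathcal A}$.

For $m\le N$, the singular values of an $N\times m$ standard normal matrix lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $s\le n/2$, the event $H=\{cI\preceq\hat C_{\mathcal A}\preceq KI\}$ has probability at least $1-2e^{-cn}$ for suitable constants and large $n$.

*Step 1: sufficiency of (7).* Take any sequence of models in $\mathcal P_n$. Conditions (7) imply $\log p=O(\lambda)$. Section 4.1 and the first paragraph of the proof of Theorem 3.3(b) then give B1–B4, (4) and the second condition in (5). Hence, w.h.p., $\check w$ has no zero entry and $\max_{k\notin\mathcal A}|R_k(\lambda)-r_k|\le1$. It remains to exclude $T_k|R_k(\lambda)|\ge\lambda$ for $k\notin\mathcal A$.

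If $d_k>1/\lambda$, this inequality requires $T_k\ge\lambda/(2+d_k)$. That has probability at most $\exp\{-\lambda/(4+2d_k)\}\le Kd_k^2/\lambda^2$, as is seen by treating $d_k\le1$ and $d_k>1$ separately. By (20), these probabilities sum to $o(1)$.

Suppose that $d_k\le1/\lambda$. Write $X_k=X_{\mathcal A}\gamma_k+N_k$, with $\gamma_k=\Sigma_{\mathcal A}^{-1}\Sigma_{\mathcal Ak}$ and $N_k$ independent of $X_{\mathcal A}$. Then
$$
R_k(0)-r_k=(\hat h_k-\gamma_k^\top\hat h_{\mathcal A}-r_k)-\langle N_k,v_0\rangle.
$$
Apart from the term $-r_k/n$, the bracket is $n^{-1}$ times a sum of $n-1$ independent centred Gaussian quadratic forms. Their variances are bounded because $\|\gamma_k\|_2$ and $\|\Sigma\|_2$ are. Given $X_{\mathcal A}$, the last term is centred normal, with variance at most $Ks/n$ on $H$. Since $\lambda^2s/n\to0$, the variable $\Delta_k=|R_k(0)-r_k|$ satisfies $E\{e^{\lambda\Delta_k}I(H)\}\le K$.

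By (15), w.h.p. $\max_k|R_k(\lambda)-R_k(0)|\le K\sqrt s\,\lambda/(n\beta^2)\le1/\lambda$. The inequality to be excluded then requires $T_k(1+2/\lambda+\Delta_k)\ge\lambda$. Mills' inequalities give $\pi\{\lambda/(1+x)\}\le2\pi(\lambda)e^{\lambda x}$ for $x\ge0$ and $\lambda\ge1$. Since $T_k$ is independent of $X$,
$$
P\{T_k(1+2/\lambda+\Delta_k)\ge\lambda,\ H\}\le K\pi(\lambda).
$$
The first condition in (7) completes the proof of sufficiency.

*Step 2: a family of models.* Let $\mathcal A=\{1,\dots,s\}$ be the disjoint union of $B$ and $J$, where $|J|=m\le s/3$. Assign disjoint pairs $\{j',j''\}\subset B$ to the elements $j\in J$. With independent $G_k\sim N_{n-1}(0,I)$, define $\Sigma$ through
$$
X_j=\frac{G_{j'}+G_{j''}}2+\frac{G_j}{\sqrt2}\quad(j\in J),\qquad X_p=-\frac{\sum_{l\in B}G_l}{2\sqrt{|B|}}+\frac{\sqrt3}2G_p,
$$
and $X_k=G_k$ otherwise. The variances equal one. This block-triangular transformation has diagonal entries in $[1/\sqrt2,1]$ and an off-diagonal block of norm at most $\sqrt3/2$. Both it and its inverse have norm at most $\sqrt2(1+\sqrt3/2)<\sqrt8$. So $\Sigma$ is allowed in $\mathcal P_n$.

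By (2), $\langle X_l,v_\lambda\rangle=\hat h_l-g_l$ for $l\in B$. Moreover $|B|\ge2s/3$ and $\min_{l\in B}\hat h_l\to1$ in probability. If $\lambda=0$, or more generally if $\max_{l\in B}\tau_l=o_p(1)$, then w.h.p.
$$
R_p(\lambda)\ge0.3\sqrt s-\tfrac{\sqrt3}2\langle G_p,v_\lambda\rangle.\tag{21}
$$

*Step 3: necessity of the first two conditions.* Take $m=0$ and $\theta_l=\sqrt{1+\lambda}$ on $\mathcal A$, so that (21) applies. Given $(X_{\mathcal A},\bar Y)$, the inner product in (21) is symmetric about zero. By (3),
$$
P(\mathcal R_\lambda^c)\ge\tfrac12\pi\{\lambda/(0.3\sqrt s)\}-o(1).
$$
Uniform consistency therefore forces $\lambda/\sqrt s\to\infty$.

The pairs $(X_k,T_k)$, $s<k<p$, are independent of one another and of $v_\lambda$. Given $v_\lambda$, each satisfies $T_k>\lambda$, $\hat h_k\ge1$ and $\langle X_k,v_\lambda\rangle\le0$ with probability at least $c\pi(\lambda)$. Any such pair violates (3). Thus $P(\mathcal R_\lambda)\le\{1-c\pi(\lambda)\}^{p-s-1}$. Since $\lambda\to\infty$, uniform consistency also forces $(p-s)\pi(\lambda)\to0$.

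*Step 4: loss of a relevant sub-likelihood.* We prove the following claim, which may be applied along subsequences.

**Claim.** *Suppose that $\lambda_0\ge c_0\sqrt s$ and $\lambda_0\sqrt s\ge c_0\beta^2\sqrt n$ for a fixed $c_0>0$. There are models in $\mathcal P_n$, of the form in Step 2, and events $F$ determined by $X_{\mathcal A}$, such that $\liminf P(F)>0$. Outside an event of probability $o(1)$, $F$ implies that $\mathcal R_\lambda$ fails for all $\lambda\ge\lambda_0$.*

For small constants $\gamma,\epsilon\in(0,1)$, chosen in that order, put
$$
m=\min(\lfloor s/3\rfloor,\lceil\gamma\sqrt n\rceil),\qquad \sigma=\sqrt{s/n},\qquad t_0=\frac{\epsilon\sigma}m,\qquad b^2=\frac{\lambda_0}{nt_0}=\frac{m\lambda_0}{\epsilon\sqrt{ns}}.
$$
Set $\theta_j=b$ on $J$ and $\theta_l=nb$ on $B$. Either $m\ge s/5$, giving $b^2\ge c_0\beta^2/(5\epsilon)$, or $m\ge\gamma\sqrt n$, giving $b^2\ge c_0\gamma/\epsilon$. Hence $b\ge\beta$ for small $\epsilon$.

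Also $nb^2\ge c\sqrt n$, so $\max_{j\in\mathcal A}|\bar Y_j/\theta_j-1|=o_p(1)$. Writing $t=\lambda/(nb^2)$, we have w.h.p., simultaneously for all $\lambda$,
$$
t/2\le\tau_j\le2t\quad(j\in J),\qquad \tau_l\le2t/n^2\quad(l\in B).\tag{22}
$$

Let $\Omega=\hat C_{\mathcal A}^{-1}$. By block inversion, $2n(\Omega_{JJ})^{-1}$ is a standard Wishart matrix with $N=n-1-|B|\ge n/2-1$ degrees of freedom. The singular value bound, with $x=\sqrt\gamma\,n^{1/4}$, gives w.h.p.
$$
\|\{N/(2n)\}\Omega_{JJ}-I\|_2\le K\sqrt\gamma\,n^{-1/4},
$$
where $K$ is absolute. By the Cauchy–Schwarz inequality, a small enough $\gamma$ then ensures $\sum_{k\in J\setminus\{j\}}|\Omega_{jk}|\le\Omega_{jj}/8$ for all $j\in J$.

Now $w^0=\check w+\Omega g$, and $g_j$ has the sign of $\check w_j$ when the latter is nonzero. On the preceding events and $H$, for large $n$, $\check w_j\ne0$ with $j\in J$ therefore implies
$$
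|w_j^0|>\Omega_{jj}\,t\,(1/2-1/4-K\sqrt s/n^2)\ge\Omega_{jj}t/5.
$$
Since $t\ge t_0$ for $\lambda\ge\lambda_0$, it suffices to bound from below the probability of
$$
F=\bigcup_{j\in J}F_j,\qquad F_j=\{|w_j^0|/\Omega_{jj}\le t_0/5\}.
$$

For $S\subset J$ with one or two elements, put
$$
v^S=X_{\mathcal A\setminus S}\hat C_{\mathcal A\setminus S}^{-1}\hat h_{\mathcal A\setminus S},\qquad \rho_j^S=\hat h_j-\langle X_j,v^S\rangle\quad(j\in S).
$$
Block inversion gives $\rho^S=(\Omega_{SS})^{-1}w_S^0$. Let $H_S\supset H$ be the event that $\hat C_{\mathcal A\setminus S}$ obeys the eigenvalue bounds defining $H$. On $H_S$ we have $cs\le\|v^S\|_n^2\le Ks$.

Given $X_{\mathcal A\setminus S}$, the components of $\rho^S$ are independent. With $\mu_j=(G_{j'}+G_{j''})/2$,
$$
2n\rho_j^S+\|v^S\|_2^2/2=\|G_j+\sqrt2(\mu_j-v^S/2)\|_2^2.
$$
The right side is noncentral chi-square, with $n-1$ degrees of freedom and noncentrality $\Lambda=2n\|\mu_j-v^S/2\|_n^2$. Its variance is $\omega^2=2(n-1)+4\Lambda$. On $H_S$ we have $\|\mu_j\|_n\le K$, so $\omega^2$ has order $ns$. Thus $\rho_j^S$ has conditional standard deviation of order $\sigma$.

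The standardized density of this chi-square variable converges uniformly to the normal density, uniformly in $\Lambda$. To see this, note that its standardized cumulants of order three and higher tend to zero uniformly. Its characteristic function, before standardization, has modulus
$$
(1+4x^2)^{-(n-1)/4}\exp\{-2\Lambda x^2/(1+4x^2)\}.
$$
This is at most $e^{-c\omega^2x^2}$ for $|x|\le1$, and its integral over $|x|>1$ is $o(1/\omega)$ uniformly in $\Lambda$. Fourier inversion gives the assertion. On $H_S$, the conditional density of $\rho_j^S$ is therefore at most $K/\sigma$ everywhere. It is at least $c/\sigma$ within any fixed multiple of $\sigma$ of its mean.

Since $\langle X_l,v^S\rangle=\hat h_l$ for $l\in B$, that conditional mean equals
$$
\|\mu_j\|_n^2+\frac{n-1}{2n}-\frac{\hat h_{j'}+\hat h_{j''}}2.
$$
This variable has expectation zero and variance at most $K/n$. With probability at least $1/2$, it is thus at most $K\sigma$ in absolute value. Taking $S=\{j\}$ gives $P(F_j)\ge ct_0/\sigma=c\epsilon/m$.

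On $H\cap F_j\cap F_k$, with $j\ne k$, both components of $\rho^{\{j,k\}}$ are at most $Kt_0$ in absolute value. Conditional independence gives $P(H\cap F_j\cap F_k)\le K\epsilon^2/m^2$. The constants in these two bounds do not depend on $\epsilon$. By Bonferroni's inequality,
$$
P(F)\ge c\epsilon-K\epsilon^2-mP(H^c).
$$
A small $\epsilon$ proves the claim.

Suppose now that $\lambda/\sqrt s\to\infty$ but the third condition in (7) fails. The claim applies along a subsequence with $\lambda_0=\lambda$. Together with Steps 1 and 3, this proves part (a).

*Step 5: the whole path.* If (8) holds, the geometric mean of $\sqrt s+\log p$ and $\beta^2\sqrt{n/s}$ satisfies (7).

Suppose that (8) fails, and put $L=\max\{\sqrt s,\log(p-s)\}$. Since $p\le(s+1)(p-s)$, we have $L\sqrt s\ge c\beta^2\sqrt n$ along a subsequence. Apply the claim there with $\lambda_0=L/5$. It remains to rule out $\lambda\le\lambda_0$ in the same models. By (2) and (22), w.h.p.,
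$$
\sup_{\lambda\le\lambda_0}\|v_\lambda-v_0\|_n\le K\sqrt m\,t_0\le K\sqrt{s/(nm)}\to0.\tag{23}
$$

If $L=\sqrt s$, let $k=p$ and $F'=\{T_p\ge1\}$. Otherwise $p-s\ge6$; in that case let $k$ maximize $T_k$ over $s<k<p$, and let $F'=\{T_k\ge L\}$. In both cases $k$ and $F'$ depend only on $\bar Y$. Also $P(F')\ge c$, where in the second case we use the independence of the $T_k$ and $(p-s-1)\pi\{\log(p-s)\}\ge c$.

The event $F''=\{\langle G_k,v_0\rangle\le0\}$ has conditional probability at least $1/2$ given $(X_{\mathcal A},\bar Y)$. Hence $P(F\cap F'\cap F'')\ge P(F)P(F')/2$, which is bounded away from zero.

Finally, $1/2\le\hat h_k\le2$ w.h.p. By (21) at $\lambda=0$ and (23), outside an event of probability $o(1)$, the event $F''$ gives, for all $\lambda\le\lambda_0$, that $R_k(\lambda)\ge\sqrt s/4$ in the first case and $R_k(\lambda)\ge1/4$ in the second. On $F'$ it follows that $T_kR_k(\lambda)\ge L/4>\lambda_0$, which violates (3). With probability bounded away from zero along the subsequence, $\mathcal R_\lambda$ thus fails for every $\lambda>0$. ∎

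## References

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24, 179–195.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280, 643–689.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Di Caterina, C. and Ferrari, D. (2024). Model selection by pathwise marginal likelihood thresholding. *Statistics and Probability Letters* 214, 110214.

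Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5, 210–216.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26, 2605–2638.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electronic Journal of Probability* 26, 1–22.

Huang, Z. and Ferrari, D. (2024). Fast construction of optimal composite likelihoods. *Statistica Sinica* 34, 47–66.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference* 11, 1389–1456.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics* 80, 221–239.

Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. *Statistica Sinica* 21, 71–105.

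Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 600–633.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Annals of Statistics* 18, 779–789.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statistica Sinica* 21, 5–42.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101, 1418–1429.
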